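# Aperiodic Progression Behavior Bounds the Drift from Small Gyro Biases on Closed SO(3) Paths That Enclose the Zero Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the speed along an attitude path can substitute for an attitude sensor. We run the singularity-free guiding vector field on $\mathrm{SO}(3)$, with scalar gain, on an attitude integrated from a gyro with unknown bias. The model is kinematic and noise-free, and the initial attitude is known. First, we consider smooth closed paths that span $\mathbb R^{3\times3}$, which is the generic case, and speeds confined between two positive constants. We prove that a single progression behavior can keep the drift below $C\|b\|$, at all times and for all sufficiently small constant biases $b$, if and only if the zero matrix is interior to the convex hull of the path. For small time-varying biases, the same progression bounds the drift by the initial value and total variation of the bias. Second, we show that aperiodicity is essential: under any eventually periodic motion, the drift comes arbitrarily close to a half turn for almost every constant bias. Finally, we prove that the infimal length of the closed paths meeting the criterion is $4\pi$.

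## 1. Introduction

Path following leaves the timing of a maneuver free. The singularity-free guiding vector field (SF-GVF) of Bautista Villar and Garcia de Marina [1] turns this freedom into a design input, the *progression behavior* $\nu$. Its output is a body-rate command, and body rates are measured by gyros. If no attitude sensor is available, the attitude fed to the field is the integral of the gyro reading. The field then brings this estimate to the path, while the gyro bias carries the vehicle away from it. Nothing in the guidance loop reveals the discrepancy.

The bias, however, is fixed in the body frame. Its direction in space depends on the current attitude, and the progression decides how long each attitude is held. We therefore ask: *on which paths can the progression alone keep the drift small forever?*

The first contribution is a complete answer for closed paths that span $\mathbb R^{3\times3}$, traversed at a speed confined between two positive constants. For sufficiently small constant biases, it is possible exactly when the zero matrix lies in the interior of the convex hull of the path. Such a condition is expected at first order, where the bias must average out over a lap. The difficulty is that cancellation to any finite order leaves a residual that accumulates. We construct one smooth progression $\nu(\gamma)$, independent of the bias, that controls all orders on a fixed ball of biases and at every instant. The reference path is unchanged, and the motion along it never stops or reverses.

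The second contribution is that no eventually periodic motion has this property, whatever its period. The solution thus depends on a particular feature of [1]: its path variable $\gamma$ ranges over $\mathbb R$, so that $\nu$ can distinguish one lap from another. We also show that a closed path meeting the criterion has length at least $4\pi$, and that this constant is sharp.

These are existence and impossibility results for the guidance layer. They assume exact tracking of the measured rates and exact timing, and they do not cover gyro noise or scale-factor errors. The construction is recursive, its blocks are very long, and its constants are not optimized.

### 1.1 Related works

**Path following on $\mathrm{SO}(3)$.** The field of [1] extends the Euclidean construction of [2]. Akhtar [3] separates transverse stabilization from progression at the torque level. Both attitude designs feed back the true attitude.

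**First-order cancellation.** Rotation modulation in inertial navigation turns the sensor so that constant biases average to zero over a cycle [4, 5]. The same equation describes a qubit in an unknown static field, for which bounded-rate averaging is developed in [6, 7]. Bensky et al. [8] adjust waiting times to cancel the first-order term, an idea that underlies our Lemma 2. Lower bounds on the duration of first-order cancellation appear in [9, 10]. Our length bound leaves the dwell times free.

**Higher-order cancellation.** Recursive refocusing with ideal pulses is studied in [11, 12]. The closest result with bounded rates is that of Khodjasteh, Lidar and Viola [13]. It reaches any finite order, even in the presence of a quantum bath, but at a fixed rate limit its error bound is smallest at a finite level of recursion. Ensemble control [14] and recent work on drifting gate libraries [15] approximate a target at the end of a control sequence. All these methods design the path itself. To our knowledge, no earlier work bounds the error at every instant of an infinite horizon by retiming a prescribed path.

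**Techniques.** Our proof uses balanced commutators, as in the Solovay–Kitaev algorithm [16] and in composite pulses [17], and the generation of polynomials by Lie brackets [14]. We combine them with concatenation [11, 13] and with an iteration on shrinking complex domains, as in KAM theory. The additional step is to double the order of cancellation at each level while keeping summable both the loss in the bias range and the growth of the intermediate error.

### 1.2 Outline

Section 2 gives the model and states the problem. Section 3 constructs the progression and proves the two obstructions. Section 4 determines how short the path can be. Section 5 treats examples, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

Vectors carry the Euclidean norm and matrices the operator norm. The standard basis is $e_1,e_2,e_3$, and $u^\wedge v=u\times v$. We write $d(R_1,R_2)\in[0,\pi]$ for the rotation angle of $R_1^\top R_2$, so that

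$$\|R_1-R_2\|\le d(R_1,R_2)\le\tfrac\pi2\|R_1-R_2\|.$$

### 2.1 The guiding vector field

Let $R_{\rm ref}:\mathbb R\to\mathrm{SO}(3)$ be the reference curve, $\mathcal P$ its image, and $\omega_{\rm ref}^\wedge=R_{\rm ref}^\top R_{\rm ref}'$.

**Assumption 1.** The curve $R_{\rm ref}$ is smooth, $2\pi$-periodic, and $\omega_{\rm ref}$ never vanishes.

**Assumption 2.** The set $\mathcal P$ spans $\mathbb R^{3\times3}$.

Assumption 1 is in force throughout, and self-intersections are allowed. Assumption 2 holds on an open and dense set of curves, since every nonempty open subset of $\mathrm{SO}(3)$ spans $\mathbb R^{3\times3}$. Convex hulls and interiors are taken in $\mathbb R^{3\times3}$.

Let $\hat R$ be the attitude supplied to the field, and put $R_e=R_{\rm ref}(\gamma)^\top\hat R$. The error $\phi$ is defined by $\phi^\wedge=\log R_e$ on

$$\mathcal D=\{\xi=(\hat R,\gamma): d(\hat R,R_{\rm ref}(\gamma))<\pi\}.$$

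With gain $K=kI$, $k>0$, the SF-GVF of [1] is

$$\omega=\nu\,R_e^\top\omega_{\rm ref}-k\phi,\qquad \dot\gamma=\nu+k\,\omega_{\rm ref}^\top\phi. \tag{1}$$

Along $\dot{\hat R}=\hat R\omega^\wedge$ we have $\phi^\top\dot\phi=\phi^\top(\omega-R_e^\top\omega_{\rm ref}\dot\gamma)=-k\|\phi\|^2-k(\omega_{\rm ref}^\top\phi)^2$. For bounded $\nu$, solutions therefore remain in $\mathcal D$ for all $t\ge0$, and

$$\|\phi(t)\|\le e^{-kt}\|\phi(0)\|. \tag{2}$$

The *nominal motion* is the solution with $\gamma(0)=0$ and $\phi(0)=0$. It satisfies $\hat R=R_{\rm ref}(\gamma)$ and $\dot\gamma=\nu$.

### 2.2 Dead reckoning with a biased gyro

The gyro reads the true body rate minus a bias $b(t)$, and the inner loop makes this reading equal to the command $\omega$. The estimate $\hat R$ and the true attitude $R$ obey

$$\dot{\hat R}=\hat R\,\omega^\wedge,\qquad \dot R=R(\omega+b)^\wedge,\qquad R(0)=\hat R(0). \tag{3}$$

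The signals $\hat R$, $\gamma$ and $\omega$ do not depend on $b$, so the bias cannot be estimated from them. The *drift* $L=R\hat R^\top$ satisfies

$$\dot L=L\,(\hat Rb)^\wedge,\qquad L(0)=I. \tag{4}$$

When $\nu$ is a positive function of $\gamma$ alone, we call $\rho=1/\nu$ the *dwell density*. For constant $b$, the drift of the nominal motion is then $\Lambda(\gamma(t),b)$, where

$$\partial_\gamma\Lambda=\Lambda\,\rho(\gamma)\,(R_{\rm ref}(\gamma)b)^\wedge,\qquad \Lambda(0,b)=I. \tag{5}$$

### 2.3 Power series in the bias

Let $\mathcal A$ be the Banach algebra of series

$$F(\lambda)=\sum_{\alpha\in\mathbb N^3}F_\alpha\lambda^\alpha,\qquad F_\alpha\in\mathbb C^{3\times3},\qquad \|F\|:=\sum_\alpha\|F_\alpha\|<\infty .$$

Define

$$\mathfrak g=\{F: F^\top=-F,\ F(0)=0\},\qquad \mathcal G=\{F:F^\top F=I,\ F(0)=I\}.$$

For $F\in\mathcal G$ we have $\|F^{-1}\|=\|F\|=1+\|F-I\|$. The exponential maps $\mathfrak g$ into $\mathcal G$. On the ball $\|F-I\|\le\frac14$, the logarithm is $2$-Lipschitz and maps $\mathcal G$ into $\mathfrak g$.

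For a *scale* $s>0$, put $\Lambda^s(\gamma)(\lambda)=\Lambda(\gamma,s\lambda)$. Equation (5) is a linear differential equation in $\mathcal A$, and $\Lambda^s(\gamma)\in\mathcal G$. Replacing $s$ by $\theta s$ multiplies the terms of degree $j$ by $\theta^j$. In particular, decreasing the scale does not increase norms.

A *monomial* is an element $m=\lambda^\alpha e_i^\wedge$ with degree $|\alpha|\ge1$. It has norm one, and its coefficient in any $F\in\mathfrak g$ has modulus at most $\|F\|$. Let $\mathcal M_n$ be the set of monomials of degree at most $2^n$. For $p\in\mathbb C^{\mathcal M_n}$ we write

$$\langle p\rangle=\sum_m p_m\,m,\qquad |p|=\max_m|p_m|.$$

We regard $\mathbb C^{\mathcal M_0}=\mathbb C^9$ as a subspace of every $\mathbb C^{\mathcal M_n}$.

### 2.4 Problem Statement

**Problem 1 (Path following without attitude measurements).** Given $R_{\rm ref}$ and $k>0$, find a $C^1$ progression behavior $\nu:\mathcal D\to\mathbb R$ and constants $\beta,C>0$ such that:

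1. *(Uniform progress)* $0<\inf\nu\le\sup\nu<\infty$.
2. *(Bounded drift)* For every $\xi(0)\in\mathcal D$, every locally absolutely continuous bias with $\sup_t\|b(t)\|\le\beta$, and every $t\ge0$, the solution of (1) and (3) satisfies
$$d\big(R(t),\hat R(t)\big)\le C\Big(\|b(0)\|+\int_0^t\|\dot b\|\Big). \tag{6}$$

**Remark 1.** For a constant bias, (2) and (6) give
$$d\big(R(t),R_{\rm ref}(\gamma(t))\big)\le e^{-kt}\|\phi(0)\|+C\|b\|\qquad\text{for all }t\ge0.$$
An estimate of this form is usually obtained by feeding back the true attitude. The estimate that follows directly from (4) has $t\|b\|$ in place of $C\|b\|$.

## 3. Progression behavior for bounded drift

Until the end of the proof of Proposition 2, we suppose that

$$0\in\operatorname{int}\operatorname{conv}\mathcal P. \tag{7}$$

The matrices $\int_0^{2\pi}\rho R_{\rm ref}\,d\gamma$, with $\rho$ smooth, positive and $2\pi$-periodic, form a convex cone whose closure contains $\mathcal P$. By (7) this cone is dense, and being convex it is all of $\mathbb R^{3\times3}$. We may therefore fix such a density $\rho_0$ with

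$$\int_0^{2\pi}\rho_0R_{\rm ref}\,d\gamma=0. \tag{8}$$

Since $\mathcal P$ spans, for each $m\in\mathcal M_0$ there is a real $\psi_m\in C_c^\infty(0,2\pi)$ with $\int_0^{2\pi}\psi_m(R_{\rm ref}\lambda)^\wedge d\gamma=m$. Put $\rho_y=\rho_0+\sum_m y_m\psi_m$ for $y\in\mathbb C^9$, so that

$$\int_0^{2\pi}\rho_y\,(R_{\rm ref}\lambda)^\wedge d\gamma=\langle y\rangle. \tag{9}$$

Fix $\varepsilon\in(0,1)$, and choose $a>0$ so that $|\rho_y-\rho_0|\le\varepsilon\rho_0$ whenever $|y|<a$.

A *lap* is a density $\rho_y$ on $[0,2\pi]$ with $y$ real and $|y|<a$. A *block* is a nonempty finite concatenation of laps. At scale $s$, the *partial drifts* of a block are the values of $\Lambda^s$ along it, and its *total drift* is the final value. Because $R_{\rm ref}$ is periodic, total drifts multiply under concatenation.

By (9), a lap gives direct control only of the terms of degree one. The first lemma produces higher degrees from these. A *letter* is an element $e^{zm}$ with $m\in\mathcal M_0$ and $z\in\mathbb C$. A *word* is a finite product of letters, and its *prefixes* are the initial subproducts.

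**Lemma 1 (Commutator words).** *There is an absolute integer $\kappa\ge4$ such that the following holds for all large $n$, with $\eta_n=2^{-\kappa n}$. There is a word*
$$W(p)=\prod_{j=1}^N e^{z_jm_j},\qquad N\le2^{2\kappa n^2},\qquad p\in\mathbb C^{\mathcal M_n},$$
*in which each $z_j$ is one of the functions $\pm\eta_n$, $\pm p_m$. For $|p|\le\eta_n$, all its prefixes have norm at most $1+2^{-n-1}$, and*
$$\|\log W(p)-\langle p\rangle\|\le\eta_n/16 .$$

*Proof.* Expanding the exponential and logarithmic series gives an absolute constant $c_0$ such that, for small $\eta$ and $\|X\|,\|Y\|\le2\eta$,

$$\|\log(e^Xe^Ye^{-X}e^{-Y})-[X,Y]\|\le c_0\eta^3. \tag{10}$$

Put $c=c_0+6$, choose $\kappa$ with $2^\kappa\ge2^9c$, and write $\eta=\eta_n$. Then $c^n\eta\le2^{-9n}$.

We show by induction on $j\le n$ that each $m\in\mathcal M_j$ has a word $w_m(z)$ with at most $(4/\eta)^j$ letters, whose coefficients are $\pm z$ or $\pm\eta$, such that for $|z|\le\eta$

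$$\|\log w_m(z)-zm\|\le c^j\eta^2,\qquad \|\Pi\|\le e^{(10j+1)\eta}\ \text{ for every prefix }\Pi. \tag{11}$$

For $j=0$, take the single letter $e^{zm}$. For $j\ge1$, keep the words already built and let $m\in\mathcal M_j\setminus\mathcal M_{j-1}$. Split its exponent into two nearly equal parts. Since $[e_1^\wedge,e_2^\wedge]=e_3^\wedge$ and cyclically, we obtain $m=[m',m'']$ with $m',m''\in\mathcal M_{j-1}$. Set

$$u=w_{m'}(z),\qquad v=w_{m''}(\eta),\qquad w_m(z)=(uvu^{-1}v^{-1})^{1/\eta}.$$

Here $1/\eta$ is an integer, and a word is inverted by reversing it and negating its coefficients. The number of letters is as claimed.

The elements $X=\log u$ and $Y=\log v$ have norm at most $2\eta$, and

$$\|[X,Y]-z\eta m\|\le2\|X-zm'\|\,\|Y\|+2|z|\,\|Y-\eta m''\|\le6c^{j-1}\eta^3.$$

Adding (10) and multiplying by $1/\eta$ gives the first bound in (11), since $6c^{j-1}+c_0\le c^j$.

A prefix of $u^{-1}$ equals $u^{-1}$ times a prefix of $u$, and likewise for $v$. Hence a prefix of $w_m$ is the product of a power of the commutator, at most four factors among $u^{\pm1},v^{\pm1}$, and a prefix of $u$ or $v$. The power and each of the four factors have norm at most $e^{2\eta}$. This gives the second bound in (11).

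Now let $W(p)=\prod_{m\in\mathcal M_n}w_m(p_m)$, in any fixed order. For $n\ge3$ the number of factors is $M\le3(2^n+1)^3\le2^{4n}$. Thus $N\le2^{4n}(4/\eta)^n\le2^{2\kappa n^2}$. Every prefix has norm at most $e^{(2M+10n+1)\eta}$, which is below $1+2^{-n-1}$ for large $n$. Finally,

$$\|\log W(p)-\langle p\rangle\|\le Mc^n\eta^2+O(M^2\eta^2)=O(2^{-n})\,\eta,$$

with absolute implied constants. ∎

Letters cannot be executed exactly. We replace them by blocks with error at most

$$\delta_n:=\exp(-2^{n/3}).$$

**Definition 1 (Alphabet).** An *$n$-alphabet at scale $s$ with bound $H$* consists of

- a holomorphic map $E:\{x\in\mathbb C^9:|x|<2\eta_n\}\to\mathfrak g$ with $\|E(x)\|\le\delta_n$, and
- a block $B(x)$ for each real $x$ in this polydisc.

At scale $s$, the block $B(x)$ is required to have total drift $\exp(\langle x\rangle+E(x))$ and partial drifts of norm at most $H$.

**Lemma 2 (Initial alphabet).** *For every $n$ there is an $n$-alphabet at some scale $s>0$, with a finite bound.*

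*Proof.* By (9) and the iterated-integral series for (5), the total drift of $\rho_y$ at a small scale $s$ has logarithm $s\langle y\rangle+O(s^2)$. This logarithm is holomorphic in $y$, and the estimate is uniform for complex $|y|<a$.

For an integer $J$, set $s=2\eta_n/(aJ)$ and $y=x/(Js)$, and repeat $\rho_y$ exactly $J$ times. The total drift is $\exp(\langle x\rangle+E(x))$, where $E$ is holomorphic and $\|E\|=O(Js^2)=O(1/J)$. The partial drifts have norm at most $e^{O(Js)}$. It suffices to take $J$ large. ∎

The scale in Lemma 2 tends to zero with the required accuracy. The next lemma improves the accuracy while leaving the scale almost unchanged.

**Lemma 3 (Refinement).** *There is an absolute $n_0$ with the following property. Let $n\ge n_0$ and $\theta_n=\exp(-2^{-n/2})$. An $n$-alphabet at scale $s$ with bound $H$ yields an $(n+1)$-alphabet at scale $\theta_ns$ with bound $(1+2^{-n})H$. Each new block consists of a copy of the old block $B(0)$, further laps, and a final copy of $B(0)$.*

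*Proof.* Write $\eta,\delta,\theta$ for $\eta_n,\delta_n,\theta_n$.

*Substitution.* Add a letter with coefficient zero at each end of the word $W(p)$. Write its letters as $g_j=e^{\langle x_j\rangle}$, where $x_j\in\mathbb C^9$ is affine in $p$. For $|p|<\eta$ we have $|x_j|\le\eta$, so we may replace $g_j$ by

$$\tilde g_j=\exp\big(\langle x_j\rangle+E(x_j)\big).$$

The resulting product $\tilde W(p)\in\mathcal G$ is holomorphic in $p$. For real $p$ it is the total drift of the concatenation of the blocks $B(x_j)$.

Let $\Pi_j$ and $\tilde\Pi_j$ be the prefixes before and after the replacement. Telescoping gives

$$\tilde\Pi_j\Pi_j^{-1}=\prod_{i=1}^j\Big(I+\Pi_{i-1}(\tilde g_i-g_i)\Pi_i^{-1}\Big).$$

Since $\|\Pi_i^{\pm1}\|\le2$ and $\|\tilde g_i-g_i\|\le2\delta$, we obtain

$$\|\tilde\Pi_j-\Pi_j\|\le2\big(e^{8(N+2)\delta}-1\big)\le\eta/32 .$$

The last inequality holds for large $n$, because $N/\eta=2^{O(n^2)}$ while $\delta=\exp(-2^{n/3})$. Lemma 1 now gives

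$$\|\tilde\Pi_j\|\le1+2^{-n},\qquad \|\log\tilde W(p)-\langle p\rangle\|\le\eta/8. \tag{12}$$

*Exact cancellation up to degree $2^n$.* Decompose

$$\log\tilde W(p)=\langle p\rangle+\langle\Phi(p)\rangle+Z(p),$$

where $\Phi(p)\in\mathbb C^{\mathcal M_n}$ and $Z(p)$ contains only degrees above $2^n$. Both maps are holomorphic, and $\Phi$ is real for real $p$. By (12), $|\Phi|\le\eta/8$ and $\|Z\|\le\eta/8$. Cauchy's estimate shows that $\Phi$ is $\frac14$-Lipschitz on the closed polydisc $|p|\le\eta/2$.

Let $x\in\mathbb C^9$ with $|x|<2\eta_{n+1}$. Since $\kappa\ge4$ and $\theta\ge\frac12$, we have $|x/\theta|\le\eta/4$. Thus

$$p\mapsto x/\theta-\Phi(p)$$

is a contraction of that closed polydisc into itself. Its iterates from $0$ converge uniformly in $x$. The fixed point $p(x)$ is therefore holomorphic in $x$ and real for real $x$. It satisfies

$$\log\tilde W(p(x))=\langle x\rangle/\theta+Z(p(x)).$$

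*Reduction of the scale.* For real $x$, let $B'(x)$ be the concatenation corresponding to $p(x)$. Substituting $\theta\lambda$ for $\lambda$ turns the last expression into $\langle x\rangle+E'(x)$, where $E'$ is holomorphic and

$$\|E'(x)\|\le\theta^{2^n}=\exp(-2^{n/2})\le\delta_{n+1}.$$

At scale $s$, each partial drift of $B'(x)$ is some $\tilde\Pi_j$ times a partial drift of an old block. By (12) its norm is at most $(1+2^{-n})H$, and this remains true at scale $\theta s$. The two added letters supply the copies of $B(0)$. ∎

**Remark 2.** Two rates make the iteration close. Reaching degree $D=2^n$ takes only $\exp(O(\log^2D))$ letters. A relative loss of about $D^{-1/2}$ in the scale then reduces the remaining error by the factor $e^{-\sqrt D}$.

**Proposition 1 (Uniform bound).** *Under (7), there are a two-sided infinite concatenation of laps $\rho:\mathbb R\to(0,\infty)$ and a scale $s_*>0$ such that*
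$$H_*:=\sup_{\gamma\in\mathbb R}\|\Lambda^{s_*}(\gamma)\|<\infty.$$
*Moreover, $\|\Lambda^{s_*}(2\pi J_n)-I\|\to0$ for some integers $J_n\to\infty$.*

*Proof.* Take an $n_0$-alphabet from Lemma 2, with scale $s$ and bound $H$, and apply Lemma 3 repeatedly. Set

$$s_*=s\prod_{n\ge n_0}\theta_n>0,\qquad \bar H=H\prod_{n\ge n_0}(1+2^{-n})<\infty.$$

Let $B_n$ be the block $B(0)$ of the $n$-alphabet, and let $J_n$ be its number of laps. At scale $s_*$, its partial drifts have norm at most $\bar H$, and its total drift is within $2\delta_n$ of $I$.

The block $B_{n+1}$ begins and ends with $B_n$, and $J_{n+1}\ge2J_n$. We can therefore define $\rho$ consistently on $\mathbb R$ by placing $B_n$ on both $[0,2\pi J_n]$ and $[-2\pi J_n,0]$, for every $n$. On the first interval, $\Lambda^{s_*}$ is a partial drift of $B_n$. On the second, it is the inverse of the total drift times a partial drift. Hence $H_*\le\bar H^2$. ∎

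**Proposition 2 (Closed-loop bound).** *With $\rho$ as in Proposition 1, the progression $\nu=1/\rho(\gamma)$ solves Problem 1 for every $k>0$.*

*Proof.* The function $\rho$ is smooth and $|\rho-\rho_0|\le\varepsilon\rho_0$, which gives condition 1.

Put $\beta=s_*/2$ and $C_0=H_*/s_*$. Differentiate the series $\Lambda^{s_*}(\gamma)$ term by term and use $j2^{1-j}\le1$. For all $\gamma$ and all real $\|b\|\le\beta$, this gives

$$\|\partial_b\Lambda(\gamma,b)\|\le C_0,\qquad \|\Lambda(\gamma,b)-I\|\le C_0\|b\|. \tag{13}$$

Along any solution, let $Y(t)=L(t)\Lambda(\gamma(t),b(t))^\top\in\mathrm{SO}(3)$. By (4) and (5), for almost every $t$,

$$\dot Y=L\big((\hat R-\rho\dot\gamma R_{\rm ref})b\big)^\wedge\Lambda^\top+L\big(\partial_b\Lambda[\dot b]\big)^\top .$$

Equation (1) gives $\rho\dot\gamma=1+k\rho\,\omega_{\rm ref}^\top\phi$, and $\|\hat R-R_{\rm ref}\|\le\|\phi\|$. With $C_1=\sup\rho\|\omega_{\rm ref}\|$, it follows from (2) that

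$$\|\dot Y\|\le\pi(1+kC_1)e^{-kt}\|b\|+C_0\|\dot b\|.$$

Let $v(t)=\|b(0)\|+\int_0^t\|\dot b\|$, which dominates $\|b\|$ on $[0,t]$. We integrate the last inequality and use (13) at times $0$ and $t$:

$$\|L(t)-I\|\le\|Y(t)-I\|+\|\Lambda(\gamma(t),b(t))-I\|\le\big(2C_0+\pi/k+\pi C_1\big)v(t).$$

Multiplying by $\pi/2$ gives (6). ∎

We now drop hypothesis (7) and turn to the obstructions.

**Proposition 3 (Necessity).** *Suppose that Assumption 2 holds, (7) fails, and $\nu$ satisfies condition 1. Then there is $h_0>0$ such that, for every $\beta>0$, the nominal motion has*
$$\sup_{t\ge0}d(R,\hat R)\ge h_0$$
*for at least one of the constant biases $\beta e_1,\beta e_2,\beta e_3$. If $0\notin\operatorname{conv}\mathcal P$, the same conclusion holds for every motion along $\mathcal P$, without Assumption 2 or condition 1.*

*Proof.* By separation, there is a matrix $A$ of Frobenius norm one such that $f(\gamma)=\operatorname{tr}(A^\top R_{\rm ref}(\gamma))\ge0$. By Assumption 2, the mean $\bar f$ of $f$ is positive. Hence

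$$\sigma:=\liminf_{t\to\infty}\frac1t\int_0^tf(\gamma(\tau))\,d\tau\ge\frac{\inf\nu}{\sup\nu}\,\bar f>0.$$

If $0\notin\operatorname{conv}\mathcal P$, strict separation gives $\min f>0$, so that $\sigma>0$ for any motion.

Let $h$ be the largest of the three values of $\sup_t\|L(t)-I\|$. For $b=\beta e_j$, integration of (4) gives

$$\Big(\int_0^t\hat Rb\Big)^\wedge=L(t)-I-\int_0^t(L-I)(\hat Rb)^\wedge.$$

Each column of $\frac1t\int_0^t\hat R$ therefore has norm at most $h+h/(\beta t)$. Letting $t\to\infty$ yields $\sigma\le\sqrt3\,h$, and we take $h_0=\sigma/\sqrt3$. ∎

**Proposition 4 (Failure of periodic motions).** *Let $\hat R$ be a $C^1$ motion, independent of $b$, with $\hat R(t+T)=\hat R(t)$ for some $T>0$ and all $t\ge t_0$. Then, for Lebesgue-almost every constant $b\in\mathbb R^3$,*
$$\limsup_{t\to\infty}d\big(R(t),\hat R(t)\big)=\pi.$$

*Proof.* Let $Q(b)=L(t_0)^\top L(t_0+T)$. It is real-analytic in $b$, and $L(t_0+jT)=L(t_0)Q(b)^j$. It is conjugate to $U(T)$, where $U(t)=R(t_0)^\top R(t_0+t)$.

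We first show that $\operatorname{tr}Q$ is not constant. Take $b=\mu e_3$, and write $\omega(t_0+t)=\omega_3(t)e_3+\omega_\perp(t)$ with $\omega_\perp\perp e_3$. Put

$$\vartheta(t)=\mu t+\int_0^t\omega_3,\qquad V=Ue^{-\vartheta e_3^\wedge},\qquad S(t)=\int_0^t\big(e^{\vartheta e_3^\wedge}\omega_\perp\big)^\wedge .$$

Then $\dot V=V\dot S$, which is bounded independently of $\mu$. By the Riemann–Lebesgue lemma, $S\to0$ uniformly on $[0,T]$ as $\mu\to\infty$. Integration by parts gives

$$V(T)-I=V(T)S(T)-\int_0^T\dot VS\to0.$$

Thus $\operatorname{tr}Q(\mu e_3)=1+2\cos\big(\mu T+\int_0^T\omega_3\big)+o(1)$, which is not constant.

The level sets of a nonconstant real-analytic function have measure zero. For almost every $b$, the angle of $Q(b)$ is therefore an irrational multiple of $\pi$. The points $L(t_0)Q(b)^j$ then accumulate at every point of a circle $\{L(t_0)e^{\tau u^\wedge}:0\le\tau\le2\pi\}$, with $\|u\|=1$. A quaternion lift of this circle joins some $q$ to $-q$, so its scalar part vanishes somewhere. The circle thus contains a half turn. ∎

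**Theorem 1.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if $0\in\operatorname{int}\operatorname{conv}\mathcal P$. In that case:*

*(a) For every smooth positive $2\pi$-periodic $\rho_0$ satisfying (8), and every $\varepsilon\in(0,1)$, there is a solution $\nu=1/\rho(\gamma)$ with $|\rho-\rho_0|\le\varepsilon\rho_0$ and with all derivatives bounded.*

*(b) Along the nominal motion of this solution, there are times $t_n\to\infty$ at which $d(R(t_n),\hat R(t_n))\to0$, uniformly over constant biases $\|b\|\le\beta$.*

*(c) No solution of Problem 1 has an eventually periodic nominal motion $\hat R$.*

*Proof.* Sufficiency is Proposition 2 and necessity is Proposition 3. Part (a) holds because every lap is some $\rho_y$ with $|y|<a$. Part (b) is the last assertion of Proposition 1. Part (c) follows from Proposition 4, since (6) bounds the drift by $C\|b\|<\pi$ for all small constant $b$. ∎

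**Remark 3 (Prescribed bias range).** Multiplying $\nu$ and $k$ by a common factor $r$ rescales time. It replaces $(\beta,C)$ by $(r\beta,C/r)$. Under (7), any bounded range of constant biases and any positive drift tolerance can therefore be met for all time at a finite speed.

## 4. Construction of the reference path

Condition (7) depends only on the image of the reference curve, and it forces this image to be spread over $\mathrm{SO}(3)$. We now determine the least rotation per lap, $\ell=\int_0^{2\pi}\|\omega_{\rm ref}\|\,d\gamma$, that it requires.

**Proposition 5 (Shortest paths).** *Every path satisfying Assumption 1 for which Problem 1 is solvable has $\ell\ge4\pi$. There are paths satisfying Assumption 1 and (7) with $\ell$ arbitrarily close to $4\pi$.*

*Proof.* Parametrize the curve by arclength as $P(u)$, $u\in\mathbb R/\ell\mathbb Z$. By Proposition 3, solvability gives a convex combination $\sum_ia_iP(u_i)=0$. For any two rotations,

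$$1+\operatorname{tr}(R_1^\top R_2)=2+2\cos d(R_1,R_2)\ge0.$$

Also $d(P(u_i),P(u_i+u))\le|u|$. With $r=\min\{\pi,\ell/2\}$, we obtain

$$\ell=\sum_ia_i\int_{-\ell/2}^{\ell/2}\Big(1+\operatorname{tr}\big(P(u_i)^\top P(u_i+u)\big)\Big)du\ \ge\int_{-r}^r(2+2\cos u)\,du\ \ge4r.$$

This excludes $r=\ell/2$. Hence $r=\pi$ and $\ell\ge4\pi$.

For sharpness we perturb the classical cycle of four half turns used in decoupling [11]. The four diagonal rotations $D$ are at mutual distance $\pi$, sum to zero, and span the diagonal matrices. For small $h>0$, consider the 24 rotations $D\exp(\pm he_i^\wedge)$. Their sum is zero.

These rotations also span $\mathbb R^{3\times3}$. Differences of opposite signs give multiples of $De_i^\wedge$, which span the off-diagonal matrices. Summation over $i$ and both signs gives $(2+4\cos h)D$. It follows that zero is interior to their convex hull, and this persists under small displacements of the points.

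A closed geodesic polygon that visits the four clusters in turn has length $4\pi+O(h)$. A sufficiently close smooth regular approximation, of nearly the same length, satisfies (7). ∎

## 5. Examples

The following examples are verified analytically.

### 5.1 The pitch loop and the Lissajous path

On the pitch loop simulated in [1], $e_2^\top R_{\rm ref}e_2\equiv1$. On the Lissajous path of [1], $R_{\rm ref}=\exp([\sin2\gamma,\sin3\gamma,\sin\gamma]^\wedge)$, the rotation angle is at most $\sqrt3$. Hence $\operatorname{tr}R_{\rm ref}\ge1+2\cos\sqrt3>0$.

In both cases $0\notin\operatorname{conv}\mathcal P$. By Proposition 3, no timing makes the worst-case drift tend to zero with the bias, even if stops and reversals are allowed.

### 5.2 An Euler-angle path

Consider the yaw–pitch–roll path

$$R_{\rm ref}(\gamma)=e^{\gamma e_3^\wedge}\,e^{3\gamma e_2^\wedge}\,e^{9\gamma e_1^\wedge}.$$

It is regular, since $\|\omega_{\rm ref}\|\ge9-3-1$. For $j\in\{-1,0,1\}$, let $u_j,v_j,w_j$ be unit eigenvectors of $e_3^\wedge,e_2^\wedge,e_1^\wedge$, respectively, with eigenvalue $\mathrm ij$. Then

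$$R_{\rm ref}(\gamma)=\sum_{j,l,r}e^{\mathrm i(j+3l+9r)\gamma}\,(u_j^*v_l)(v_l^*w_r)\,u_jw_r^*,$$

and the 27 frequencies are distinct. The constant term vanishes because $u_0\perp v_0$.

The vector $v_1$, proportional to $e_3-\mathrm ie_1$, is orthogonal to none of the $u_j$ or $w_r$. The nine coefficients with $l=1$ therefore form a basis of $\mathbb C^{3\times3}$. Thus the path spans and has mean zero, so (7) holds and $\rho_0$ can be taken constant.

Constant progression cancels the bias to first order on this path. Nevertheless, by Proposition 4, the drift comes arbitrarily close to a half turn for almost every constant bias. By Theorem 1, a suitable aperiodic modulation of the speed by less than one percent keeps the drift below $C\|b\|$ forever, for all sufficiently small constant $b$.

## 6. Conclusion

In a noise-free kinematic model with known initial attitude, the progression behavior of the SF-GVF can bound for all time the drift caused by any sufficiently small constant gyro bias. For closed paths spanning $\mathbb R^{3\times3}$ and speeds between positive constants, this is possible exactly when the zero matrix is interior to the convex hull of the path. The motion must be aperiodic, and the infimal length of such a path is two full turns.

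Two questions remain open. The first concerns non-spanning paths whose convex hull contains zero in its relative interior, where the splitting of monomials in Lemma 1 is unavailable. The second is to find the largest bias range and the smallest constant $C$ attainable under a given rate limit.
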